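# How Much of the Fisher Subspace Does Contrastive Learning Keep?

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear encoder trained with InfoNCE on a shared-covariance Gaussian mixture recovers the whole Fisher subspace when every positive pair comes from a single component. Bansal, Kavis and Sanghavi proved this, and conjectured that it persists when a fraction $1-\delta$ of the pairs are drawn independently. We ask how many Fisher directions such noisy pairs are *guaranteed* to preserve.

For $K$ balanced classes spanning $K-1$ directions and any fixed $0<\delta<1$, the answer is $\Theta(\sqrt{K\log K})$. More precisely, it lies asymptotically between one and two times $\sqrt{(1-\delta)K\log K/\delta}$. The collapse occurs at the global optimum, for encoders of unlimited width, on an open set of mixtures. The worst case gets worse as the pairs get cleaner: at noise rate $K^{-\alpha}$, with $0<\alpha<1$, only $\Theta(\sqrt{K^{1-\alpha}\log K})$ directions are guaranteed. We extend the law to affinely dependent means, where we obtain the exact leading constant over a polynomially wide range. We also show that such a deep collapse forces the learned representation to classify almost perfectly.

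## 1 Introduction

Contrastive methods such as SimCLR [4] train an encoder to tell a sample's partner apart from unrelated samples, usually through the InfoNCE loss [10]. The partners are produced automatically, so some of them have nothing to do with the sample. The resulting embeddings often occupy only part of the available space, which is known as *dimensional collapse* [8].

Bansal, Kavis and Sanghavi [2] introduced a model in which the two effects can be related. The data follow a Gaussian mixture with a shared covariance. A partner comes from the sample's own component with probability $\delta$, and from the whole mixture otherwise. They proved that the optimal linear encoder stays inside the Fisher subspace, which is the subspace found by supervised discriminant analysis. They also proved that it fills this subspace when $\delta=1$, and conjectured the same for $0<\delta<1$.

For noisy pairs, their theorem says which directions are excluded but does not say that any are included. We therefore ask: **how many Fisher directions must InfoNCE keep?** The answer is close to the square root of the number available.

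**Contributions:**

1. We prove that InfoNCE keeps at least $(1-o(1))\sqrt{(1-\delta)K\log K/\delta}$ directions of **every** balanced mixture with $K$ affinely independent means. No separation or conditioning is assumed.
2. We construct an open set of mixtures on which it keeps at most twice this number. In particular, the conjecture of [2] fails at every fixed noise rate. The law extends to noise rates almost as small as $1/K$.
3. When the means satisfy $m\gg\sqrt{K\log K}$ affine relations, with $m$ polynomially smaller than $K$, we determine the guaranteed number with its **exact constant**.
4. We show that an optimal encoder of rank $o(K/\log K)$, for affinely independent means, has vanishing classification error.

### 1.1 Related work

**Noisy pairs.** The model, the containment theorem and the convex reformulation of the loss come from [2], which is the closest work. Chen et al. [3] bound the effect of false positives on downstream risk. We know of no earlier lower bound, growing with $K$, on the rank of the minimizer in this model.

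**Collapse and feature suppression.** Jing et al. [8] obtain collapse from strong additive augmentation and from training dynamics. Robinson et al. [11] and Xue et al. [15] study features lost through non-unique optima, simplicity bias or limited width. In our setting the width is unlimited, the optimal Gram matrix is unique, and every lost direction is positively correlated across pairs.

**Optimal class geometry.** With freely chosen embeddings and balanced classes, supervised contrastive learning produces a regular simplex [7]. Nguyen et al. [9] treat imbalanced classes through a convex program. In deep unconstrained-feature models, low-rank configurations can beat the simplex [12, 6], and ranks of order $\sqrt K$ appear in [12]. That effect comes from depth, which is absent here.

**Spherical codes.** Our lower bound uses the trace inequality behind the Welch bound [14, 1]. We combine it with a polynomial minorant, in the manner of Delsarte, Goethals and Seidel [5].

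## 2 Problem setup

**Definition 2.1.** A *balanced mixture* is $F=\frac1K\sum_k F_k$, where $F_k=\mathcal N(\mu_k,\Sigma)$, $\Sigma\succ0$ and $\sum_k\mu_k=0$. Its pair distribution with bias $\delta$ is
$$\hat F=\frac{\delta}{K}\sum_k F_k\times F_k+(1-\delta)\,F\times F .$$

Centering is also used in [2], in the proof for $\delta=1$. The *Fisher subspace* is $S_F=\operatorname{span}\{\Sigma^{-1}\mu_k\}$. We write
$$\dim S_F=K-1-m,$$
so $m$ counts the affine relations among the means.

An encoder is a matrix $A$ with at least $K-1$ columns. Its InfoNCE loss is
$$-\mathbb E_{(x,\hat x)\sim\hat F}\big[x^TAA^T\hat x\big]+\mathbb E_{x\sim F}\log\mathbb E_{\tilde x\sim F}\exp\big(x^TAA^T\tilde x\big).$$
Let $S_{\rm Info}$ be the column space of a minimizer. It does not depend on which minimizer is chosen (Lemma 3.1).

**Definition 2.2.** The *guaranteed dimension* $R(K,m,\delta)$ is the minimum of $\dim S_{\rm Info}$ over balanced mixtures with $K$ components and $\dim S_F=K-1-m$.

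By [2, Theorem 4.1], $R(K,m,1)=K-1-m$.

**Whitening.** The substitution $x\mapsto\Sigma^{-1/2}x$, $A\mapsto\Sigma^{1/2}A$ preserves the loss and all dimensions, so we take $\Sigma=I$. Put $M=\frac1K\sum_k\mu_k\mu_k^T$. The *Fisher discriminant* $J(S)$ of a subspace $S$ is then the trace of $M$ compressed to $S$.

**Asymptotic regime.** Fix $\gamma\in(0,1/2)$. Our theorems assume
$$\delta\ge\gamma,\qquad (1-\delta)K\ge(m+1)K^{\gamma}. \tag{1}$$
Every $o(1)$ refers to $K\to\infty$ and is uniform under (1). We use the notation
$$\sigma=1-\delta,\qquad L=\log K,\qquad s=\log\Big(1+\frac{\delta K}{\sigma}\Big),\qquad \Lambda=\frac{\sigma}{\delta}\cdot\frac{Ks^2}{L}.$$
Under (1), $L+\log\gamma\le s\le(2-\gamma)L$. For fixed $\delta$, we have $\Lambda\sim\frac{1-\delta}{\delta}K\log K$.

## 3 Lost directions

Put $B=AA^T$. Integrating out the negative sample turns the loss into
$$\mathcal L(B)=-\delta\operatorname{tr}(BM)+\tfrac12\mathbb E\|Bx\|^2+\mathbb E\log\frac1K\sum_je^{x^TB\mu_j}. \tag{2}$$
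Let $\mathbb E_i$ denote expectation over $x\sim F_i$, and define
$$p_j(x)=\frac{e^{x^TB\mu_j}}{\sum_le^{x^TB\mu_l}},\qquad P_{ij}=\mathbb E_i\,p_j(x),\qquad Q=\delta I+\beta\mathbf 1\mathbf 1^T,\qquad \beta=\frac\sigma K .$$
Row $i$ of $Q$ is the true law of the partner's class, given that the sample has class $i$. Row $i$ of $P$ is the encoder's average prediction of that law. Note that $Q_{ii}=\beta e^s$.

**Lemma 3.1.** *The loss (2) has a unique minimizer $B\succeq0$, characterized by*
$$\nabla\mathcal L(B)\succeq0,\qquad \nabla\mathcal L(B)\,B=0. \tag{3}$$
*Both $B$ and $\nabla\mathcal L(B)$ are continuous in the means and vanish on $S_F^\perp$. If $Bu=0$ and $f=(u^T\mu_k)_{k\le K}$, then*
$$K\,u^T\nabla\mathcal L(B)\,u=f^T(P-Q)f\ \ge0. \tag{4}$$

The proof is in Appendix A. By (4), a direction can be lost only if the encoder already predicts at least as much correlation along it as the pairs contain. This condition does not depend on how strong the direction is.

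### 3.1 A simple example: compressing a simplex

The following calculation is heuristic, and serves only to explain the scale $\Lambda$. Ignore the Gaussian noise. The simplex Gram matrix $s(I-\mathbf 1\mathbf 1^T/K)$ gives $P=Q$ exactly, and has rank $K-1$.

Now place $K$ vectors of squared length about $s$ in $r$ dimensions, keeping $P_{ii}\approx\delta$. Their inner products have typical size $s/\sqrt r$. Each class then leans toward its neighbours, and the predicted similarity exceeds the true similarity by a total of about $\sigma Ks^2/r$.

At an optimum this excess must cancel. A class of squared length a little below $\log K$ has $P_{ii}\approx0$, and cancels about $\delta\log K$ of it. Each such class creates a negative direction of $P-Q$, and (4) allows at most $r+m$ of those. Balancing the two effects suggests $r(r+m)\approx\Lambda$.

## 4 Contrastive learning with affinely independent means

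### 4.1 Main theorem

**Theorem 4.1.** *Under (1) with $m=0$,*
$$(1-o(1))\sqrt\Lambda\ \le\ R(K,0,\delta)\ \le\ (2+o(1))\sqrt\Lambda .$$
*For every $\zeta>0$, there is a nonempty open set of centered means in $\mathbb R^{K-1}$ on which $\dim S_{\rm Info}$ obeys this upper bound and $J(S_{\rm Info})\le\zeta J(S_F)$.*

**Remark 4.2.** If $1-\delta=K^{-\alpha}$ with $0<\alpha<1$, then $\sqrt\Lambda\sim(1+\alpha)\sqrt{K^{1-\alpha}\log K}$. A noise rate of $K^{-0.9}$ can thus leave $K^{0.05+o(1)}$ directions. A noise rate of $1/2$ always leaves more than $\sqrt K$ for large $K$, and a noise rate of zero leaves all of them.

On the same whitened mixtures, the simplified SimSiam loss of [2] keeps all $K-1$ directions when its regularization is small. The contrastive and non-contrastive objectives can therefore learn subspaces of very different dimensions.

### 4.2 Accuracy after collapse

Losing almost all of the Fisher discriminant need not harm classification.

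**Theorem 4.3.** *Assume (1) and let $K$ be large. For any balanced mixture, let $A$ minimize InfoNCE and have rank $r$. The classifier $x\mapsto\arg\max_j\langle A^Tx,A^T\mu_j\rangle$ has error at most*
$$\frac{10\,(r+m)\log K}{\delta K}.$$

In particular, if the means are affinely independent and the Bayes error is at least $e_0$, InfoNCE keeps at least $e_0\delta K/(10\log K)$ directions.

**Technical difficulties.** The minimizer has no closed form, and some classes may have very long embeddings or attract much of the predicted mass. Also, the loss penalizes large negative inner products only linearly, so the Welch bound does not apply directly. We recover it from the nonnegativity of the third moment of a Gram matrix. The construction must satisfy a matrix stationarity equation exactly, which we arrange by a fixed-point argument.

## 5 Mixtures with dependent means

Theorem 4.1 is the case $m=0$ of the next result. Define
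$$\underline R=\frac{\sqrt{m^2+4\Lambda}-m}{2},\qquad \overline R=\begin{cases}2\sqrt\Lambda-m,& m\le\sqrt\Lambda,\\ \Lambda/m,& m>\sqrt\Lambda.\end{cases}$$
These satisfy $\underline R(\underline R+m)=\Lambda$ and $\overline R\le2\underline R$.

**Theorem 5.1.** *Under (1),*
$$(1-o(1))\,\underline R\ \le\ R(K,m,\delta)\ \le\ (1+o(1))\,\overline R .$$
*In particular, if $m/\sqrt\Lambda\to\infty$, then*
$$R(K,m,\delta)=(1+o(1))\,\Lambda/m .$$
*Moreover:*

- *For every $\zeta>0$, the upper bound and the inequality $J(S_{\rm Info})\le\zeta J(S_F)$ hold together on a nonempty open set of centered means spanning $\mathbb R^{K-1-m}$.*
- *If $m\ge2\sqrt\Lambda$, the upper bound also holds for mixtures in which the nonzero eigenvalues of $M$ are all equal and arbitrarily large.*

The last statement shows that collapse does not require weak directions. A mixture can have $(1-o(1))K$ equally strong Fisher directions, of which InfoNCE keeps only $O(\sqrt{K\log K})$.

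Appendix C proves the lower bound and Theorem 4.3. Appendix D proves the upper bound.

## 6 Conclusion and limitations

At a fixed noise rate, InfoNCE guarantees about $\sqrt{K\log K}$ of the $K-1$ Fisher directions, and no more. We determine the constant exactly when $m\gg\sqrt\Lambda$, but only within a factor of two when $m=0$.

The results concern the exact rank of the population minimizer for balanced, centered mixtures. They are worst-case statements, and we do not estimate the size of the open sets on which collapse occurs. They are therefore consistent with the experiments in [2], which use ten random means.

# Appendix

## A Additional lemmas

Write $\operatorname{sym}X=(X+X^T)/2$. Unmarked matrix norms are operator norms. We use the following standard fact twice. If convex functions converge locally uniformly to a convex function with a unique minimizer on a closed convex set, then their minimizers on that set converge to it.

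**Proof of Lemma 3.1.** The middle term of (2) equals $\frac12\operatorname{tr}(B(I+M)B)$, which is strongly convex. The other terms are convex. So the minimizer exists and is unique, and (3) is the first-order condition on the positive semidefinite cone. The gradient is
$$\nabla\mathcal L(B)=\operatorname{sym}\mathbb E\Big[x\Big(Bx+\sum_jp_j(x)\mu_j\Big)^T\Big]-\delta M. \tag{5}$$
The loss and its gradient are jointly continuous in $B$ and the means. Together with the fact above, this gives the continuity claim.

Take the minimizer of the problem restricted to $S_F$ and pad it with zeros. The component of $x$ in $S_F^\perp$ is centered and independent of the rest, so (5) is also padded with zeros. Hence (3) holds in the whole space. In particular $\operatorname{rank}B\le K-1$, so the width of the encoder imposes no constraint.

Finally, let $Bu=0$. Under $F_i$, the variable $u^T(x-\mu_i)$ is centered and independent of $Bx$. Thus (5) gives $Ku^T\nabla\mathcal L(B)u=f^TPf-\delta\|f\|^2$. Since $f\perp\mathbf 1$, we have $Qf=\delta f$. ∎

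Define
$$\varphi(t)=t^2+\frac{t^3}2,\qquad \psi(t)=\begin{cases}\varphi(t),&t\ge-2/3,\\ -\frac23t-\frac4{27},&t<-2/3.\end{cases}$$

**Lemma A.1.** *The function $\psi$ is convex. For all real $t$, all $h\ge0$ and all $0<\eta<1$:*

1. $\varphi(t)\le\psi(t)\le t(e^t-1)$;
2. $\psi(t)\ge\frac49\min(t^2,|t|)$;
3. $h|e^t-1|+(1-\eta)\psi(t)\le t(e^t-1)+6h^2e^h/\eta$.

*Proof.* The cubic $\varphi$ is convex to the right of $-2/3$ and concave to the left, where $\psi$ is its tangent at $-2/3$. So $\psi$ is convex and $\psi\ge\varphi$. Next,
$$t(e^t-1)-\varphi(t)=t\,(e^t-1-t-t^2/2)\ge0 .$$
For $t\le-2/3$, the derivative of $t(e^t-1)$ is $e^t(1+t)-1\le-2/3$. This proves (1). Part (2) follows directly on each piece.

For (3), suppose first that $t\ge h+3$. Then $(t-h)(e^t-1)\ge3(t^2/2+t^3/6)\ge\psi(t)$, which suffices. If $t<h+3$, the AM–GM inequality gives
$$h|e^t-1|\le\eta\,t(e^t-1)+\frac{h^2}{4\eta}\cdot\frac{e^t-1}{t}\le\eta\,t(e^t-1)+\frac{h^2e^{h+3}}{4\eta}.$$
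Add $(1-\eta)\psi(t)\le(1-\eta)t(e^t-1)$. ∎

The next lemma is a Welch bound for the penalty $\psi$.

**Lemma A.2.** *Assume (1). Let $G\succeq0$ be a $K\times K$ matrix of rank $r\le K^{2/3}$ with $G\mathbf 1=0$, and let $c\in\mathbb R^K$. Put*
$$\rho=\sum_{i,j}Q_{ij}\,\psi\big(G_{ij}-c_i-s1_{i=j}\big).$$
*If $\rho\le\sigma K^{1-\gamma/3}$, then $\rho\ge(1-o(1))\,\sigma Ks^2/(r+1)$.*

*Proof.* Let $\rho_i\ge0$ be the contribution of row $i$, and let $\mathcal I=\{i:\rho_i\le\sigma K^{-\gamma/6}\}$. By Markov's inequality, $|\mathcal I|=(1-o(1))K$.

Fix $i\in\mathcal I$. Since $Q_{ii}\ge\gamma$, Lemma A.1(2) gives $G_{ii}-c_i=s+o(1)$. Since $Q_{ij}\ge\sigma/K$ and $G\mathbf 1=0$, Jensen's inequality gives $\sigma\psi(-c_i-s/K)\le\rho_i$. Therefore
$$\max_{i\in\mathcal I}|c_i|=o(1),\qquad K\sum_{i\in\mathcal I}c_i^2=O(\rho/\beta+s^2). \tag{6}$$

Let $X=(G_{ij}-c_i)_{i,j\in\mathcal I}$. Its rank is at most $r+1$, so
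$$\|X\|_F^2\ge\frac{(\operatorname{tr}X)^2}{r+1}=(1-o(1))\frac{K^2s^2}{r+1}. \tag{7}$$

The Schur product theorem gives $\sum_{i,j\in\mathcal I}G_{ij}^3\ge0$. Also $|G_{ij}^3-X_{ij}^3|\le5|c_i|(X_{ij}^2+c_i^2)$. With (6), these imply
$$\sum_{i,j\in\mathcal I}X_{ij}^3\ge-o(1)\big(\|X\|_F^2+\rho/\beta+s^2\big).$$
Keep only the off-diagonal terms of $\rho$ indexed by $\mathcal I$, and use $\psi\ge\varphi$:
$$\frac\rho\beta\ \ge\ \sum_{i,j\in\mathcal I}\varphi(X_{ij})-O(Ks^3)\ \ge\ (1-o(1))\|X\|_F^2-o(\rho/\beta)-O(Ks^3).$$
The last term is negligible compared with (7), because $r\le K^{2/3}$. Rearranging proves the lemma. ∎

## B Main proposition

For a class $i$ and a positive probability vector $p$, put $t_j=\log(p_j/Q_{ij})$ and
$$d_i(p)=\sum_jQ_{ij}\,t_j(e^{t_j}-1),\qquad \Psi_i(p)=\sum_jQ_{ij}\,\psi(t_j).$$
Thus $d_i(p)$ is the symmetrized Kullback–Leibler divergence between $p$ and row $i$ of $Q$. The proposition says that an optimal encoder of low rank must predict $Q$ accurately.

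**Proposition B.1.** *Assume (1). Let the minimizer $B$ have rank $r$, and put $q=r+m$. Then*
$$\sum_i\mathbb E_i\,\Psi_i(p(x))\le(1+o(1))\,\delta qL .$$

### B.1 The divergence is bounded by a trace

By (3), $\langle\nabla\mathcal L(B),B\rangle=0$. Since $\sum_jQ_{ij}\mu_j=\delta\mu_i$, formula (5) turns this into
$$\sum_i\mathbb E_i\sum_j(p_j-Q_{ij})\,x^TB\mu_j=-K\,\mathbb E\|Bx\|^2\le0 .$$
Up to terms that do not depend on $j$, $\log p_j$ equals $x^TB\mu_j$ and $\log Q_{ij}$ equals $s1_{i=j}$. Hence
$$\sum_i\mathbb E_i\,d_i(p)\le s\operatorname{tr}(Q-P).$$

The vectors $(u^T\mu_k)_k$ with $u\in S_F\cap\ker B$ form a subspace of $\mathbf 1^\perp$ of dimension $K-1-q$. By (4), the quadratic form of $Q-P$ is nonpositive on it. Also $(Q-P)\mathbf 1=0$.

Let $\Pi$ be the orthogonal projector onto the complement of this subspace within $\mathbf 1^\perp$. Then $\operatorname{tr}\Pi=q$ and $\operatorname{tr}(Q-P)\le\operatorname{tr}((Q-P)\Pi)$. Therefore
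$$\sum_i\mathbb E_i\,d_i(p)\le\sum_i\mathbb E_i\,g_i(p),\qquad g_i(p):=s\sum_j\Pi_{ij}(Q_{ij}-p_j). \tag{8}$$

### B.2 The trace is bounded row by row

Fix $\eta\in(0,1)$, a class $i$ and a vector $p$. Put $\pi=\Pi_{ii}\in[0,1]$. Since $\sum_j\Pi_{ij}^2=\pi$, we have $\Pi_{ij}^2\le\pi-\pi^2\le1/4$ for $j\ne i$.

Let $\ell=\max\{0,\,s-(1+\eta)L\}$, which is at most $L$. Using $Q_{ii}-p_i=\sum_{j\ne i}(p_j-\beta)$, write
$$g_i(p)=(s-\ell)\,\pi\,(Q_{ii}-p_i)+\beta\sum_{j\ne i}(\ell\pi-s\Pi_{ij})(e^{t_j}-1).$$
The first term is at most $(1+\eta)L\pi Q_{ii}$. For $j\ne i$, apply Lemma A.1(3) with $h_j=\ell\pi+s|\Pi_{ij}|$. For $j=i$, apply Lemma A.1(1). This gives
$$g_i(p)+(1-\eta)\Psi_i(p)\le d_i(p)+(1+\eta)L\pi Q_{ii}+\frac6\eta\,\beta\sum_{j\ne i}h_j^2e^{h_j}. \tag{9}$$

The last term is $o(1)\pi$. To see this, recall that $\beta\le e^{-s}$ and split the indices in two.

- Suppose $s|\Pi_{ij}|\ge\eta\ell\pi/2$. Then $h_j\le(1+2/\eta)s|\Pi_{ij}|$. Also $\beta e^{h_j}\le e^{\ell-s/2}=O(K^{-\gamma/2})$, because $L+\log\gamma\le s\le(2-\gamma)L$. These indices contribute $O_\eta(s^2K^{-\gamma/2}\pi)$.
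- Otherwise $\ell>0$ and $h_j\le(1+\eta/2)\ell\pi$. Then $\beta e^{h_j}\le e^{\ell-s+\eta L/2}=K^{-1-\eta/2}$. These indices contribute $O_\eta(L^2K^{-\eta/2}\pi)$.

Take expectations in (9), sum over $i$, and cancel using (8). Since $Q_{ii}=(1+o(1))\delta$,
$$(1-\eta)\sum_i\mathbb E_i\Psi_i(p)\le(1+\eta+o(1))\,\delta qL .$$
As $\eta$ is arbitrary, Proposition B.1 follows. ∎

## C Proofs for the lower bound and accuracy

**Lower bound in Theorem 5.1.** Let $r=\operatorname{rank}B$ and $q=r+m$. It suffices to prove $rq\ge(1-o(1))\Lambda$, so we may assume $rq\le\Lambda$. Then $r\le\sqrt\Lambda\le K^{2/3}$. By (1),
$$q\le m+\sqrt\Lambda=O\big(\sigma K^{1-\gamma/2}\sqrt L\big).$$

Put $G_{ij}=\mu_i^TB\mu_j$ and $c_i=\mathbb E_i\log\big(\beta\sum_le^{x^TB\mu_l}\big)$. Then $G\succeq0$ has rank $r$, $G\mathbf 1=0$, and
$$\mathbb E_i\,t_j=G_{ij}-c_i-s1_{i=j}.$$
By convexity of $\psi$ and Proposition B.1, the quantity $\rho$ of Lemma A.2 satisfies
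$$\rho\le(1+o(1))\,\delta qL\le\sigma K^{1-\gamma/3}.$$
That lemma now gives
$$(1-o(1))\frac{\sigma Ks^2}{r+1}\le\delta qL,$$
which says $(r+1)q\ge(1-o(1))\Lambda$. Since $\Lambda/q\to\infty$, we have $r\to\infty$, and may replace $r+1$ by $r$. ∎

**Proof of Theorem 4.3.** Let $v$ be the total variation distance between $p$ and row $i$ of $Q$. By Cauchy–Schwarz and Lemma A.1(2),
$$v^2=\Big(\sum_jQ_{ij}(1-e^{t_j})_+\Big)^2\le\sum_jQ_{ij}\min(1,t_j^2)\le\tfrac94\Psi_i(p).$$
If a sample of class $i$ is misclassified, then $p_j\ge p_i$ for some $j\ne i$. Since $Q_{ii}-Q_{ij}=\delta$, this forces $v\ge\delta/2$, and so $\Psi_i(p)\ge\delta^2/9$. Markov's inequality and Proposition B.1 bound the error by $(9+o(1))qL/(\delta K)$. ∎

## D Proof for the upper bound

A *code* is a matrix $Y\in\mathbb R^{K\times r}$ of rank $r$ whose rows $y_i$ sum to zero. Let $P_Y$ be the row-wise softmax of $YY^T$, and put $S_Y=\operatorname{sym}P_Y-\delta I$.

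### D.1 From a code to a mixture

**Lemma D.1.** *Let $Y$ be a code with $Y^TS_YY=0$. Let $V\subseteq\mathbf 1^\perp$ have dimension $k\ge1$. Suppose that $S_Y$ is positive definite on $V$ and that $Y^TS_Yf=0$ for all $f\in V$.*

*Then for every $D$ with $r+k\le D\le K-1$ and every $\zeta>0$, there is a nonempty open set of centered means spanning $\mathbb R^D$ on which*
$$\dim S_{\rm Info}\le D-k,\qquad J(S_{\rm Info})\le\zeta J(S_F).$$
*If $D=r+k$, the dimension bound also holds for mixtures in which $M$ is an arbitrarily large multiple of $I$.*

*Proof.* The hypotheses imply that $\operatorname{col}Y\cap V=\{0\}$. They also imply that $S_Y$ is positive semidefinite of rank $k$ on $\operatorname{col}Y\oplus V$. Let the columns of $U$ be an orthonormal basis of this space, and let $\nu_i\in\mathbb R^{r+k}$ be the rows of $U$.

*Well-separated means.* Take $\mu_i=\nu_i/\tau$, so that $M=I/(K\tau^2)$. Write $B=\tau^2C$. With $z$ uniform on $[K]$ and $\xi$ standard normal, (2) becomes
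$$\mathcal L_\tau(C)=-\frac\delta K\operatorname{tr}C+\frac{\tau^2}2\mathbb E\|C(\nu_z+\tau\xi)\|^2+\mathbb E\log\frac1K\sum_je^{(\nu_z+\tau\xi)^TC\nu_j}.$$
This function and its gradient are jointly continuous in $(\tau,C)$, including at $\tau=0$.

The limit $\mathcal L_0$ is strictly convex. Indeed, its second derivative vanishes in a direction $E$ only if $\nu_i^TE\nu_j$ is constant in $j$ for each $i$. Since the $\nu_j$ are centered and span the space, this forces $E=0$.

At $C_0=U^TYY^TU$ the logit matrix is $YY^T$, so $\nabla\mathcal L_0(C_0)=U^TS_YU/K$. This matrix is positive semidefinite, has rank $k$, and annihilates $C_0$. Thus $C_0$ is the unique minimizer of $\mathcal L_0$.

As $\tau\to0$, the minimizers of $\mathcal L_\tau$ tend to $C_0$. For all small $\tau$, the gradient at the minimizer therefore has rank at least $k$. By (3), the minimizer has rank at most $r$. This proves the last claim.

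*Raising the dimension.* Fix such a $\tau$ and pad the means with zeros to reach $\mathbb R^D$. By Lemma 3.1, the gradient at the minimizer has rank at least $k$ for these means and for all nearby centered means. By (3), all these mixtures have $\operatorname{rank}B\le D-k$. Since $D\le K-1$, we can choose one whose means span $\mathbb R^D$.

*Stretching the lost directions.* For this mixture, let $\mathcal W=\operatorname{range}\nabla\mathcal L(B)\subseteq\ker B$. Let $T$ multiply $\mathcal W$ by $\lambda>0$ and fix $\mathcal W^\perp$. Replace each $\mu_i$ by $T\mu_i$.

This changes neither $Bx$ nor $p(x)$. The Gaussian noise in $\mathcal W$ is centered and independent of both. So, by (5), the new gradient at $B$ is $T\nabla\mathcal L(B)T$. Hence $B$ remains the minimizer, and the gradient still has kernel $\mathcal W^\perp$.

As $\lambda\to\infty$, $J(\mathcal W^\perp)$ stays fixed while $J(S_F)\to\infty$. For large $\lambda$, the gradient at the minimizer thus has rank at least $k$, and its kernel has Fisher discriminant less than $\zeta J(S_F)$. Both properties are open in the means, because the gradient is continuous and limits of kernel vectors lie in the limiting kernel. By (3), that kernel contains $S_{\rm Info}$. ∎

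### D.2 Constructing the code

Fix $\varepsilon\in(0,1/4)$ and put
$$\Lambda'=(1+2\varepsilon)\Lambda,\qquad q_0=\max\big\{m,\ \lceil\sqrt{\Lambda'}\rceil+2\big\}.$$
In this construction $q$ and $r$ are parameters. Choose $q\in\{q_0-1,q_0\}$ so that $n=K-q$ is even. Let $r$ be the largest even integer not exceeding $\Lambda'/q$. By (1), for large $K$,
$$K^{\gamma/2}\le r<q\le K^{1-\gamma},\qquad r=O(\sqrt{KL}),\qquad qr=(1+o(1))\Lambda'.$$
Below, $\kappa>0$ depends only on $\gamma$ and $\varepsilon$, and may decrease from line to line.

**Directions.** Call $n$ of the classes *ordinary* and the other $q$ *special*. Let $\theta=\sqrt{L/r}$. There are vectors $v_1,\dots,v_n,u_1,\dots,u_q\in\mathbb R^r$ with the following properties.

- The $v_i$ are unit vectors in antipodal pairs, and $\sum_iv_iv_i^T=\frac nr\big(I+O(\sqrt{r/n})\big)$.
- The $u_i$ satisfy $\sum_iu_i=0$, $\sum_iu_iu_i^T=\frac qrI$ and $\|u_i\|^2=1+O(\theta)$.
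- Apart from the antipodal pairs, any two of the $K$ vectors have inner product $O(\theta)$.

For the $u_i$, take a uniformly random $r$-dimensional subspace of $\mathbf 1^\perp\subset\mathbb R^q$, and scale the rows of an orthonormal basis matrix by $\sqrt{q/r}$. The Johnson–Lindenstrauss lemma [13, §5.3] gives their norms and inner products. For the $v_i$, take $n/2$ independent uniform elements of $\{\pm r^{-1/2}\}^r$ together with their negatives. Hoeffding's inequality and the subgaussian covariance bound [13, Theorem 4.6.1] give the remaining properties with high probability.

**Lengths.** For $a>0$, put $\omega=an/r$ and $Z=K+a\omega/2+e^a$. Choose $a$ so that
$$e^a=\delta Z+\varepsilon\omega. \tag{10}$$
For $|a-s|\le1$ this equation reads $\sigma e^a=(1+o(1))\delta K$. The intermediate value theorem gives a solution $a=s+o(1)$, for which $Z=(1+o(1))K/\sigma$.

Define $b$ by
$$\frac{\delta bq}{r}=(1+\varepsilon)\frac{\omega^2}{Z}. \tag{11}$$
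Then $b=\big(\frac{1+\varepsilon}{1+2\varepsilon}+o(1)\big)L$, so $e^b\le K^{1-\kappa}$.

For a symmetric $r\times r$ matrix $\Delta$ with $\|\Delta\|\le1/L$, let $Y=Y(\Delta)$ have rows
$$\sqrt a\,v_i\quad\text{(ordinary)},\qquad \sqrt b\,(I+\Delta)^{1/2}u_i\quad\text{(special)}.$$
Subscripts $\mathrm o$ and $\mathrm s$ denote the two sets of classes. We have
$$Y_{\rm o}^TY_{\rm o}=\omega\big(I+O(K^{-\kappa})\big),\qquad Y_{\rm s}^TY_{\rm s}=\frac{bq}r(I+\Delta),\qquad \|Y_{\rm s}\|^2\asymp\frac{\omega q}K. \tag{12}$$
In particular, $Y$ is a code and $Y^TY=\omega(I+O(K^{-\kappa}))$. All estimates below are uniform in $\Delta$.

### D.3 The softmax of the code

Let $G=YY^T$. Define $N_{ij}=G_{ij}^2/2$ when $i$ and $j$ are both ordinary, and $N_{ij}=0$ otherwise. Then $N\succeq0$ by the Schur product theorem, and $NY=0$ by antipodal symmetry. Define the symmetric remainder $H$ by
$$(e^{G_{ij}})_{i,j}=\mathbf 1\mathbf 1^T+G+N+\operatorname{diag}(e^{G_{ii}})+H. \tag{13}$$

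**The remainder.** In the ordinary block, the diagonal and antipodal entries of $H$ are $O(L^2)$. The other entries are $O(L^3\theta^3)$. Since $\omega\asymp KL/r$, the absolute row sums of this block are $O(\omega K^{-\kappa})$.

An off-diagonal entry involving a special class has $G_{ij}=O(L\theta+L\|\Delta\|)=O(1)$, so $H_{ij}=O(G_{ij}^2)$. A special diagonal entry has $G_{ii}=b+O(1)$ and $H_{ii}=O(L)$. For every $i$, (12) gives
$$\sum_{j\ \rm special}G_{ij}^2=O(L\omega q/K),\qquad \sum_{j\ \rm ordinary}G_{ij}^2=O(L\omega).$$
The norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum. Applying this to each block gives
$$\|H\|=O(\omega K^{-\kappa}),\qquad \|H_{\rm s}\|=O\big(L\omega\sqrt{q/K}\big), \tag{14}$$
where $H_{\rm s}$ consists of the special rows.

**Ordinary rows.** Let $Z_i$ be the $i$th row sum of (13). For ordinary $i$, the row bounds above and $G\mathbf 1=0$ give
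$$Z_i=K+\tfrac12y_i^TY_{\rm o}^TY_{\rm o}y_i+e^a+O(\omega K^{-\kappa})=Z+O(\omega K^{-\kappa}).$$
On $\mathbf 1^\perp$, the matrix (13) has norm $O(Z)$. Divide its ordinary rows by $Z_i$ and use (10) and (14). For $f\perp\mathbf 1$, this yields
$$\big((P_Y-\delta I)f\big)_{\rm o}=\frac1Z\Big(\varepsilon\omega f_{\rm o}+\big((G+N)f\big)_{\rm o}+Ef\Big),\qquad \|E\|=O(\omega K^{-\kappa}). \tag{15}$$
Since $G+N\succeq0$, it follows that $S_Y$ is positive definite on the $(n-1)$-dimensional space
$$V_{\rm o}=\{f\perp\mathbf 1:\ f_{\rm s}=0\}.$$

**Special rows.** Jensen's inequality gives $Z_i\ge K$. By (12), (13) and (14),
$$\|(P_YY)_{\rm s}\|\le\frac{O(L\omega+e^b)}{K}\,\|Y_{\rm s}\|=O(K^{-\kappa})\,\|Y_{\rm s}\|. \tag{16}$$

### D.4 Exact stationarity

Apply (15) to the columns of $Y$, and use $NY=0$ and (16):
$$Y^T(P_Y-\delta I)Y=\frac{\varepsilon\omega\,Y_{\rm o}^TY_{\rm o}+Y_{\rm o}^TY_{\rm o}\,Y^TY}{Z}-\delta Y_{\rm s}^TY_{\rm s}+O\Big(\frac{\omega^2}{Z}K^{-\kappa}\Big).$$
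By (11) and (12), the right side equals
$$(1+\varepsilon)\frac{\omega^2}Z\big(-\Delta+O(K^{-\kappa})\big).$$
For large $K$, the continuous map
$$\Delta\ \longmapsto\ \Delta+\frac{Z}{(1+\varepsilon)\omega^2}\,Y^TS_YY$$
therefore sends the ball of symmetric matrices $\{\|\Delta\|\le1/L\}$ into itself. Brouwer's theorem gives a fixed point, at which $Y^TS_YY=0$.

For this code, $\{f\in V_{\rm o}:Y^TS_Yf=0\}$ has dimension at least $n-1-r$. Choose a subspace $V$ of it with dimension $k=K-1-q_0-r$. Lemma D.1 applies with $D=K-1-m\ge r+k$, and gives
$$\dim S_{\rm Info}\le r+q_0-m\le\big(1+O(\varepsilon)+o(1)\big)\overline R .$$
The last inequality has two cases.

- If $m\ge\sqrt{\Lambda'}+3$, then $q_0=m$ and $r\le\Lambda'/(m-1)$.
- Otherwise $r+q_0-m\le2\sqrt{\Lambda'}+3-m$, while $\overline R\ge\max\{2\sqrt\Lambda-m,\ \sqrt\Lambda/2\}$.

If $m\ge2\sqrt\Lambda$, then $q_0=m$ and $D=r+k$, so the equal-eigenvalue statement of Lemma D.1 also applies. Since $\varepsilon$ is arbitrary, this completes the proofs of Theorems 5.1 and 4.1. ∎
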